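# Trader Multiflows in Minor-Closed Classes and the Projective Plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the union $G+H$ of the supply and demand graphs is series-parallel, the linear relaxation of the trader multiflow problem has an integer optimal solution whenever its optimum is finite. We determine the minor-closed classes in which this remains nearly true. Suppose that $G+H$ has $n$ vertices and excludes a fixed projective-planar graph as a minor. After adding $O(\log^{5/2}n)$ units to every nonzero capacity, some integer solution meets all demands and is at least as profitable as the original fractional optimum. It can be found in expected polynomial time. In every other minor-closed class, $\Omega(n^{1/12})$ units may be needed. When $G+H$ ranges over the graphs of a fixed orientable surface, the worst-case amount is $\Theta(\log n)$.

*Keywords:* multiflow, box-TDI system, graph minor, projective plane, discrepancy

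## 1. Introduction

All numerical data are rational, and logarithms are in base two. A linear system is *box-TDI* if, for every integer objective and all bounds on the variables, the dual linear program has an integer optimal solution as soon as it has an optimal one. Cornaz, Grappe and Lacroix [1] proved that the system

$$
\text{(Cut cone)}\quad\begin{cases} x(C\setminus\{e\})-x_e\ge 0 & \text{for each circuit } C \text{ and each } e\in C,\\ x\ge \mathbf 0\end{cases}
$$

is box-TDI exactly when the graph is series-parallel. They deduced a min-max theorem for a problem that contains both the maximum and the min-cost multiflow problems.

This problem involves two simple graphs on $n\ge2$ vertices: a supply graph $G=(V,E)$ of *links* and a demand graph $H=(V,R)$ of *nets*. A *routing* $y$ gives a nonnegative weight to each path of $G$ that joins the ends of a net. We write $\mathrm{load}_e(y)$ for the total weight through a link $e$, and $\mathrm{val}_r(y)$ for the total weight joining the ends of a net $r$. Given nonnegative integer capacities $c$, demands $d$, profits $\ell$ and costs $u$, the *trader multiflow problem* is

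$$
\max\{\ell^\top z^1-u^\top z^2:\ \mathrm{val}(y)\ge d+z^1,\ \ \mathrm{load}(y)\le c+z^2,\ \ y,z^1,z^2\ge\mathbf 0 \text{ integer}\}.
$$

We allow $u_e=+\infty$, which forces $z^2_e=0$. The other data being fixed, let $\tau(c)$ be the optimum and $\tau^*(c)$ that of the linear relaxation.

By [1], $\tau(c)=\tau^*(c)$ when $G+H=(V,E\cup R)$ is series-parallel and $\tau^*(c)$ is finite. This already fails for $K_4$: take a star of unit links and a triangle of nets. It is natural to ask how much capacity repairs the failure. Let $c\oplus\beta$ be obtained by adding $\beta$ to every *nonzero* coordinate of $c$. Links of capacity zero model the per-unit costs of min-cost multiflows [1, Section 3.1], so these costs must still be paid in full. The *slack* $\beta_{\mathcal G}(n)$ of a class of graphs $\mathcal G$ is the least integer $\beta\ge0$ such that

$$\tau(c\oplus\beta)\ge\tau^*(c)$$

for all instances with at most $n$ vertices, $G+H\in\mathcal G$, and $\tau^*(c)$ finite. Thus series-parallel graphs have slack zero.

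In arbitrary graphs, randomized rounding [2] preserves costs, but its error grows like the square root of the load. Bounded additive errors are known for trees [3] and series-parallel digraphs [4]. Cost-preserving rounding in other settings is studied in [5]. For planar $G+H$, the cut condition gives a half-integer multiflow [6], and an integer one that misses at most one unit of each demand [7]. Neither result controls costs. The maximum multiflow problem has constant-factor approximations when $G+H$ is planar [8] or lies on a fixed orientable surface [9]. In the grid example of [10], $G+H$ is projective-planar and the integrality gap is large, but one extra unit of capacity removes that gap.

*Contribution.* We prove a dichotomy for all minor-closed classes (Theorem 3). The slack is $O(\log^{5/2}n)$ if the class misses some projective-planar graph, and $\Omega(n^{1/12})$ otherwise. The upper bound is independent of the capacities, demands, profits and costs. For a fixed orientable surface we obtain the exact order, $\Theta(\log n)$. For the classes of the first kind, this gives an approximate form of the min-max theorem of [1], with a fractional minimum, and an expected polynomial-time algorithm.

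The proof uses the structure theorem of Robertson and Seymour [11], the uncrossing of circuits on surfaces as in [9], the halving scheme of Lovász, Spencer and Vesztergombi [12], and the Gram–Schmidt walk [13]. The main new step shows that the paths visiting vortices can be grouped into single-sink flows, with few such flows on each link.

*Outline.* Section 2 gives the lower bounds and the dichotomy. Section 3 treats surfaces, the min-max relation and the algorithm. The topological part of the proof is in the Appendix.

*Definitions.* A graph is *projective-planar* if it embeds in the projective plane. Parallel edges are ignored when we say that $G+H$ belongs to a class or excludes a minor. Hidden constants may depend on the class, the excluded minor or the surface. An integer routing is viewed as a multiset of paths. A routing *improves* another one if it has the same values and no larger load on any link. The pair $(G,H)$ *rounds with error* $\beta$ if, for every routing $y$, there is a random integer routing $Y$ such that, for all nets $r$ and links $e$,

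$$
\begin{aligned}
&\lfloor \mathrm{val}_r(y)\rfloor\le \mathrm{val}_r(Y)\le\lceil \mathrm{val}_r(y)\rceil, &&\mathbb E\,\mathrm{val}_r(Y)=\mathrm{val}_r(y),\\
&\mathrm{load}_e(Y)\le \mathrm{load}_e(y)+\beta, &&\mathbb E\,\mathrm{load}_e(Y)\le \mathrm{load}_e(y).
\end{aligned}
$$

## 2. The slack of minor-closed classes

We begin with two families of instances. We then show that the second one is the only reason for a minor-closed class to have large slack.

### *2.1. Some slack is needed...*

The first family adapts Hoffman's tree example from discrepancy theory, see [14].

**Proposition 1.** *The class of planar graphs has slack $\Omega(\log n)$.*

*Proof.* Let $h$ be even. Take a path on the vertices $0,\dots,2^h$, whose links have $c_e=h/2$ and $u_e=+\infty$. For each dyadic interval $I=[a,b]$ of length at least two, add a vertex $w_I$ and two links $w_Ia$, $w_Ib$ with $c_e=0$ and $u_e=1$. Add also a net from $w_I$ to $(a+b)/2$, with demand one and profit zero. Then $G+H$ is planar and has $2^{h+1}$ vertices.

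Each unit of demand costs at least one. Sending half of each demand through each half of its interval respects the capacities of the path and attains this cost. In an integer solution of the same cost, each net therefore uses exactly one paid link, and so runs through a whole half of its interval. Following these halves down from $[0,2^h]$ leads to a link of load $h$. Hence $\beta\ge h/2$. $\square$

The second family rests on the discrepancy of points and lines. We use Elekes's grid configuration, the trace argument of Chazelle and Lvov [15], and the determinant argument of [12]. Related bounds for systems of shortest paths appear in [16].

**Proposition 2.** *The class of projective-planar graphs has slack $\Omega(n^{1/12})$.*

*Proof.* Let $a$ be a large integer. Let $A$ be the incidence matrix whose rows are the points of $\{1,\dots,a\}\times\{1,\dots,2a^2\}$ and whose columns are the $a^3$ lines with slope in $\{1,\dots,a\}$ and intercept in $\{1,\dots,a^2\}$. Each line has $a$ points and each point is on at most $a$ lines. Hence $A^\top A$ has trace $a^4$, and its square has trace at most $2a^5$.

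Let $k$ be the number of eigenvalues of $A^\top A$ that are at least $a/2$. Their sum is at least $a^4/2$, so $k\ge a^3/8$ by the Cauchy–Schwarz inequality. By the Cauchy–Binet formula, the squares of the $k\times k$ minors of $A$ sum to at least $(a/2)^k$. There are at most $2^{3a^3}\le2^{24k}$ such minors. Thus some $k\times k$ submatrix $A'$ satisfies

$$|\det A'|\ge(2^{-13}\sqrt a)^k.$$

Let $\beta$ be the largest integer with $6(2\beta+1)<2^{-13}\sqrt a$. The number of integer vectors of $\ell_1$-norm at most $2\beta k$ is at most $2^k\binom{2\beta k+k}{k}<|\det A'|$. So some coset $c+A'\mathbb Z^k$ of $\mathbb Z^k$ contains no such vector. Choose its representative $c$ so that $y^*=A'^{-1}c\in[1,2)^k$. All coordinates of $c$ are then positive.

Keep the $k$ lines of $A'$ and mark its $k$ points. After a projective transformation, every two lines meet, none is vertical, and an open disc contains all intersection points and marked points. Let $G$ be the plane graph formed by the chords of the lines in the closed disc, subdivided at these points. Split each marked point into a left and a right vertex, joined by a *marked link*. The $i$th line now gives a path $P_i$ through the marked links of its points. Join its ends $s_i,t_i$ by a net. The chords cross pairwise, so their ends can be labelled in the cyclic order $s_1,\dots,s_k,t_1,\dots,t_k$. The nets can therefore be drawn in a Möbius band attached to the disc. Thus $G+H$ is projective-planar, with $O(a^6)$ vertices.

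Give the marked links capacities $c$ and infinite cost. Give the other links capacity zero. For the Euclidean lengths of the unmarked links, $P_i$ is the unique shortest $s_it_i$-path. By scaling and rounding, we obtain integer costs on these links for which every other $s_it_i$-path is dearer than $P_i$ by more than $k+\beta k$. Let $d=\mathbf 0$. Let $\ell_i$ be the cost of the unmarked links of $P_i$ plus the number of its marked links.

A unit on $P_i$ gains its number of marked links, and a unit on any other path loses more than $\beta k$. Hence $\tau^*(c)=\mathbf 1^\top c$, attained by $y^*$. Suppose that an integer solution reaches this value with capacities $c\oplus\beta$. Its paths $P_i$ gain at most $\mathbf 1^\top c+\beta k$ in total, so it uses no other path. Let $Y_i$ be the multiplicity of $P_i$ and put $\eta=A'Y-c$. Then $\eta\le\beta\mathbf 1$ and $\mathbf 1^\top\eta\ge0$, whence $\|\eta\|_1\le2\beta k$. As $-\eta\in c+A'\mathbb Z^k$, this is a contradiction. Finally, $\beta=\Theta(\sqrt a)$. $\square$

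The supply graph in this construction is planar. The hypothesis on $G+H$ below therefore cannot be replaced by the same hypothesis on $G$.

### *2.2. ... but little, if a projective-planar graph is excluded*

**Theorem 3.** *Let $\mathcal G$ be a minor-closed class of graphs. The following statements are equivalent.*

*(i) Some projective-planar graph does not belong to $\mathcal G$.*

*(ii) Every pair $(G,H)$ with $G+H\in\mathcal G$ rounds with error $O(\log^{5/2}n)$.*

*(iii) $\beta_{\mathcal G}(n)=O(\log^{5/2}n)$.*

*(iv) $\beta_{\mathcal G}(n)=o(n^{1/12})$.*

*Proof.* The implication $(iii)\Rightarrow(iv)$ is trivial, and $(iv)\Rightarrow(i)$ follows from Proposition 2.

$(ii)\Rightarrow(iii)$: Let $(y,z^1,z^2)$ be an optimal fractional solution, and round $y$ to $Y$ with error $\beta$. Put $Z^1=\mathrm{val}(Y)-d$, which is nonnegative because $d$ is integer. Put $Z^2_e=\mathrm{load}_e(Y)$ if $c_e=0$, and $Z^2_e=\lfloor z^2_e\rfloor$ otherwise. Then $(Y,Z^1,Z^2)$ is an integer solution for the capacities $c\oplus(\lceil\beta\rceil+1)$. Moreover $\mathbb EZ^1\ge z^1$ and $\mathbb EZ^2\le z^2$. In particular, $Z^2_e=0$ almost surely when $u_e=+\infty$. Some outcome thus has value at least $\tau^*(c)$.

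$(i)\Rightarrow(ii)$: We shall split integer routings into two almost equal halves, using the following structure.

A *bundling* of an integer routing $\mathcal Q$ cuts each path into subpaths, called *segments*, and partitions the segments into *bundles*. Subpaths without links are discarded. The bundling comes with a forest whose edges are labelled by distinct members of $\mathcal Q$. Each bundle is declared to be a fan or a ribbon, subject to these rules.

- The segments of a *fan* have a common end, its *root*. Each member of $\mathcal Q$ has at most two segments in fans.
- The segments of a *ribbon* have the same two ends, one of which is its *root*. They come from distinct members of $\mathcal Q$, and these members are the labels of a path of the forest.

The bundling has *order* $k$ if each link is used by at most $k$ ribbons and at most $k^2$ fans. The next claim is proved in the Appendix (Lemma 9).

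**Claim 4.** *Every integer routing is improved by an integer routing with a bundling of order $O(\log n)$.*

We also use the following consequence of the main theorem of [13]. Given vectors $v_1,\dots,v_m$ of Euclidean norm at most $\rho$, one can sample in polynomial time signs $\xi\in\{\pm1\}^m$ such that, for every vector $\theta$ and every $t>0$,

$$\Pr\Big(\big|\theta^\top\textstyle\sum_i\xi_iv_i\big|>t\rho\|\theta\|_2\Big)\le2e^{-t^2/80}.\tag{1}$$

**Claim 5.** *For every integer routing $\mathcal Q$ with at most $2n^4$ paths, there are integer routings $\mathcal Q^+$ and $\mathcal Q^-$ whose union improves $\mathcal Q$, whose values differ by at most one on each net, and which satisfy*

$$\mathrm{load}_e(\mathcal Q^\pm)\le\tfrac12\mathrm{load}_e(\mathcal Q)+O(\log^{5/2}n)\qquad\text{for each link } e.$$

*Proof.* By Claim 4, we may assume that $\mathcal Q$ has a bundling of order $k=O(\log n)$. Orient each segment towards the root of its bundle, and call its other end its *source*. Adding the segments of a bundle $b$ and cancelling directed circuits gives an acyclic integer flow $g^b$. It sends one unit from the source of each segment to the root, and it uses each link in at most one direction. We have $\sum_bg^b_e\le\mathrm{load}_e(\mathcal Q)$.

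Each $P\in\mathcal Q$ will receive a sign $\chi_P$, shared by its segments. For now, the $\chi_P$ are variables. We define a list of linear forms in $\chi$, called *basic forms*. For each bundle $b$ and each link $e$ used by $g^b$, we also define a combination $\sigma^b_e$ of basic forms. With links oriented as in $g^b$, the following will hold:

$$\text{at a vertex } w \text{ other than the root, the net outflow of } \sigma^b \text{ is the sum of the signs of the segments of } b \text{ with source } w.\tag{2}$$

The *weight* of a combination of basic forms is the Euclidean norm of its coefficients.

*Ribbons.* Root the trees of the forest and traverse them depth-first, one after the other. Write down $\chi_P$ when descending the edge labelled $P$, and $-\chi_P$ when ascending it. The sums over the dyadic intervals of this sequence are basic forms. The sum of the signs from a root to a node is a prefix sum, hence a sum of $O(\log n)$ distinct basic forms. The sum along any path of the forest is a combination of three prefix sums with coefficients $1,1,-2$.

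For a ribbon $b$ with $m$ segments whose signs sum to $F$, put $\sigma^b=(F/m)g^b$. Then (2) holds. As $g^b_e\le m$, the weight of $\sigma^b_e$ is $O(\sqrt{\log n})$.

*Fans.* Let $B$ be a positive integer, to be fixed later. For each segment of a fan $b$, declare its sign to be a new basic form. Place at its source a live token of level $0$, whose value is that form.

Process the vertices other than the root in a topological order of $g^b$. As long as the current vertex holds $2B$ live tokens of the same level $j$, form a *group* of $2B$ such tokens, and declare the sum $F$ of their values to be a basic form. Give $B$ of these tokens level $j+1$ and value $F/B$. The other $B$ tokens die and get value $0$. When no further group can be formed, send all tokens, live or dead, along the outgoing links, one token per unit of $g^b$. Let $\sigma^b_e$ be the sum of the values carried across $e$. Grouping preserves the total value, so (2) holds.

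The number of tokens that reach a level at least halves from each level to the next, so there are $O(\log n)$ levels. A link carries fewer than $2B$ live tokens of each level. Those of level $0$ contribute at most $2B$ to the squared weight of $\sigma^b_e$. Those of any other level give coefficients in $[0,1]$ with sum at most $2$. Hence $\sigma^b_e$ has weight $O(\sqrt{B+\log n})$.

Distinct fans use distinct basic forms. It follows that $\sigma_e:=\sum_b\sigma^b_e$ has weight $O(k\sqrt{B+\log n})$.

*Choice of the signs.* The initial value of a token appears in the groups of any one level with nonnegative coefficients of sum at most one. Each path has at most two segments in fans, and appears in $O(\log n)$ dyadic sums. So the coefficients of $\chi_P$ in all basic forms make up a vector of norm $O(\sqrt{\log n})$, whatever $B$ is.

Pair up the paths of each net, leaving at most one alone. For each pair $P,P'$, introduce a variable $\xi$ and set $\chi_P=\xi$ and $\chi_{P'}=-\xi$. Give each unpaired path a variable of its own. Apply (1) to the coefficient vectors of these variables, with $\rho$ and $t$ of order $\sqrt{\log n}$. There are at most $4n^4$ groups and $n^2$ links. Hence there is an absolute constant $\kappa$ such that, with probability at least $1/2$:

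- the form of every group has absolute value at most $\kappa\log n$;
- every $|\sigma_e|$ is at most $\kappa\log n$ times its weight.

Take $B=\lceil\kappa\log n\rceil$ and fix such signs. Then $|\sigma_e|=O(\log^{5/2}n)$. All token values lie in $[-1,1]$, so $|\sigma^b_e|\le g^b_e$ for fans. The same inequality is clear for ribbons.

*Rerouting.* By (2), the flow $(g^b+\sigma^b)/2$ sends one unit from the source of each positive segment of $b$ to the root. It lies between $\mathbf 0$ and $g^b$. By the integrality of network flows, each of its coordinates can be rounded up or down without changing the supplies. Decompose the resulting flow into new paths for the positive segments, and its complement in $g^b$ into new paths for the negative segments.

Each $P\in\mathcal Q$ becomes a walk with the same ends. Extract a path from this walk, and put it in $\mathcal Q^+$ or $\mathcal Q^-$ according to $\chi_P$. The union improves $\mathcal Q$, the pairing balances the values, and

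$$\mathrm{load}_e(\mathcal Q^\pm)\le\tfrac12\mathrm{load}_e(\mathcal Q)+\tfrac12|\sigma_e|+k^2+k.\qquad\blacksquare$$

Now let $y$ be a routing. By Carathéodory's theorem, we may assume that it uses at most $|E|+|R|\le n^2$ paths. Setting $\lfloor y\rfloor$ aside, we may also assume that $y<\mathbf 1$. Let $J$ be least with $2^J\ge n^2$.

List the paths net by net, and lay consecutive half-open intervals of lengths $2^Jy_P$ on the real line. Choose $\vartheta$ uniformly in $[0,1)$. Let $Y_0$ contain one copy of $P$ for each point of $\vartheta+\mathbb Z$ in its interval. Then $\mathbb EY_0=2^Jy$, and each coordinate and each value of $2^Jy$ has been rounded up or down. In particular, $Y_0$ has at most $2n^4$ paths and $\mathrm{load}_e(Y_0)\le2^J(\mathrm{load}_e(y)+1)$.

Obtain $Y_{j+1}$ from $Y_j$ by applying Claim 5 and choosing one of the two halves uniformly at random. By induction,

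$$2^{J-j}\lfloor\mathrm{val}_r(y)\rfloor\le\mathrm{val}_r(Y_j)\le2^{J-j}\lceil\mathrm{val}_r(y)\rceil.$$

Each step halves the expected values and at least halves the expected loads. The errors on a link form a geometric series. Hence $Y_J$ proves $(ii)$. $\square$

## 3. Trader multiflow vs fractional box-multicut

We first sharpen Theorem 3 for surfaces. We then state the min-max relation and its algorithmic form.

### *3.1. Graphs on a surface*

**Corollary 6.** *The class of graphs embeddable in a fixed closed surface has slack $\Theta(\log n)$ if the surface is orientable, and $\Omega(n^{1/12})$ otherwise.*

*Proof.* The lower bounds are Propositions 1 and 2. For the upper bound, it suffices to prove Claim 5 with error $O(\log n)$.

Lemma 9 gives a bundling without fans, in which all segments are single links and each link is in $O(1)$ ribbons. We split the paths by their signs, without rerouting. The difference between the two loads of a link is then a combination, with bounded coefficients, of $O(1)$ prefix sums of the depth-first sequence. Each variable $\xi$ occurs at most four times in that sequence.

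We bound the prefix sums by the argument of Bohus [17]. Start with all variables at zero, and suppose that $m$ of them lie strictly between $-1$ and $1$. Cut their occurrences into consecutive blocks of eight, with a remainder of fewer than eight. There are at most $m/2$ blocks. Keeping the block sums and the other variables fixed, move to a vertex of the resulting section of $[-1,1]^m$. At most $m/2$ variables remain strictly between $-1$ and $1$, and each prefix sum changes by at most $14$. After $O(\log n)$ rounds, all variables are signs. $\square$

### *3.2. Approximate min-max theorem*

Call *fractional box-multicut* a real solution $x$ of (Cut cone) for $G+H$ with $x_e\le u_e$ on links and $x_r\ge\ell_r$ on nets. Its cost is $\sum_{e\in E}c_ex_e-\sum_{r\in R}d_rx_r$. Unlike in [1], we do not require $x$ to be integer.

**Corollary 7.** *Suppose that $G+H$ excludes a fixed projective-planar graph as a minor and that $\tau^*(c)$ is finite. Then, for some $\beta=O(\log^{5/2}n)$, the minimum cost of a fractional box-multicut lies between $\tau(c)$ and $\tau(c\oplus\beta)$.*

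*Proof.* By duality, $\tau^*(c)$ is the minimum cost of a vector $x\ge\mathbf 0$ within the bounds such that $x(P)\ge x_r$ for each net $r$ and each path $P$ of $G$ joining its ends. Replace each coordinate of such a vector by the distance in $(G,x)$ between the ends of its edge, truncated at $\|x\|_\infty$. No link coordinate increases, no net coordinate decreases, and the new vector satisfies (Cut cone). So the minimum in the statement equals $\tau^*(c)$, and Theorem 3 applies. $\square$

Under the same hypothesis on $G+H$, statement $(ii)$ of Theorem 3 gives the following, again with $\beta=O(\log^{5/2}n)$:

- some integer multiflow within $c\oplus\beta$ has at least the value of a maximum fractional multiflow within $c$;
- for nonnegative link costs, if integer demands can be met fractionally within $c$, then they can be met integrally within $c\oplus\beta$ at no greater cost.

**Corollary 8.** *Under the hypotheses of Corollary 7, an integer solution for the capacities $c\oplus\beta$ with value at least $\tau^*(c)$, where $\beta=O(\log^{5/2}n)$, can be found in expected polynomial time.*

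*Proof.* Delete the links with $c_e=0$ and $u_e=+\infty$. Solve the relaxation in its arc formulation and decompose the solution into a routing $y$. By the proof of $(ii)\Rightarrow(iii)$, it suffices to round $y$ without decreasing the linear function

$$\ell^\top\mathrm{val}(y)-\sum_{e:\,c_e=0}u_e\,\mathrm{load}_e(y).$$

To do so, choose the best of the polynomially many outcomes for $Y_0$, and then the better half at each step. The signs in Claim 5 can be checked, and each trial succeeds with probability at least $1/2$.

The decomposition used in the Appendix can be computed in polynomial time [18, 19]. Each uncrossing step there lexicographically decreases a pair of polynomially bounded integers. The remaining steps are linear algebra over $\mathbb Z_2$ and graph searches. $\square$

The graph of Proposition 1 is a subgraph of a graph obtained by gluing copies of $K_4$ along edges. So unbounded slack appears just beyond series-parallel graphs. Two questions remain. Which minor-closed classes have bounded slack? Can the exponent $5/2$ in Theorem 3 be lowered to $1$?

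## Appendix A.

**Lemma 9.** *Let $M$ be a projective-planar graph. If $G+H$ has no $M$ minor, then every integer routing is improved by an integer routing with a bundling of order $O(\log n)$. If $G+H$ embeds in a fixed orientable surface, the bundling can be chosen without fans, with single links as segments, and with $O(1)$ ribbons on each link.*

We first state the structure theorem. A graph $T$ is *$h$-nearly embedded* in a closed connected surface if, after deleting at most $h$ vertices, called *apices*, it is the edge-disjoint union of graphs $T_0,T_1,\dots,T_q$, where $q\le h$ and the following hold.

- $T_0$ is embedded in the surface $\Sigma$ obtained by removing the interiors of $q$ disjoint closed discs. It meets the boundary only in vertices, called *ports*.
- The *vortices* $T_1,\dots,T_q$ are vertex-disjoint. The common vertices of $T_i$ and $T_0$ are the ports on the $i$th boundary component, linearly ordered along it.
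- $T_i$ has a path-decomposition $(X_p)$ indexed by these ports in this order, with $p\in X_p$ and $|X_p|\le h$.

The *torso* of a bag of a tree-decomposition is the graph induced by the bag, with its intersection with each adjacent bag made into a clique. Robertson and Seymour [11] proved that, for each nonplanar graph $M$, there is an $h$ with the following property. Every graph without an $M$ minor has a tree-decomposition in which adjacent bags share at most $h$ vertices, and each torso is $h$-nearly embedded in a surface in which $M$ does not embed.

*Proof of Lemma 9.* We may assume that $M$ is nonplanar, by adding a disjoint $K_5$ if necessary. As $M$ embeds in every nonorientable surface, all the surfaces above are orientable. Their genus is bounded, say by $h\ge2$.

Homology is taken with coefficients in $\mathbb Z_2$. The spaces $H_1(\Sigma)$ and $H_1(\Sigma,\partial\Sigma)$ have bounded dimension. The pairing $\langle\cdot,\cdot\rangle$ between them counts transversal crossings modulo two. Since $\Sigma$ is orientable,

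$$\langle\omega,\omega\rangle=0\qquad\text{for all }\omega\in H_1(\Sigma),\tag{A.1}$$

where the second argument is read in $H_1(\Sigma,\partial\Sigma)$.

*Reduction to one bag.* Some bag $W$ leaves only components with at most $n/2$ vertices when it is deleted from $G+H$. We shall improve the routing so that the paths meeting $W$ have a bundling with $O(1)$ ribbons and $O(\log n)$ fans on each link. Every other path lies, together with its net, in one component, where we recurse. The recursion has depth $O(\log n)$, and each link is in at most one subgraph at each depth. The union of all these bundlings has order $O(\log n)$.

A *bridge* is either an edge of $G+H$ with both ends in $W$, or a component of $(G+H)-W$ together with its incident edges. Its *attachments* are its vertices in $W$. They form a clique of size at most $h$ in the torso. Each link belongs to exactly one bridge.

Define a multigraph $T$ on $W$ as follows. For each bridge and each pair $a,b$ of its attachments, $T$ has two edges $ab$: a *supply copy* and a *net copy*. Drawing parallel edges side by side, we get a near embedding of $T$ from that of the torso. We use the notation above for it.

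Cut each path that contains an apex at one such apex. This gives at most $h$ fans. Cut each other path that has exactly one vertex $v$ in $W$ at $v$, and put its segments in a fan indexed by its bridge and by $v$. Each link is in at most $h$ fans of this second kind.

Each remaining path that meets $W$ forms a circuit with its net. The vertices of $W$ cut this circuit into at least two *passages*, each inside one bridge. Replace the passage that contains the net by the corresponding net copy, and the other passages by supply copies. We obtain a circuit of $T$ that avoids the apices, the *trace* of the path. It remains to bundle the paths that have a trace.

*Uncrossing.* Thicken $T_0$ in $\Sigma$. Each port $p$ becomes a short boundary interval $J_p$, each other vertex becomes a disc, and each edge becomes a band. In each band, draw the traces that use it as parallel strands, in some order. In each disc, join the two strands of each trace by a straight chord. Two traces *cross* at a vertex if their chords cross there.

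Among all integer routings that improve the given one, and all their drawings, choose one of least total length and, subject to this, with fewest crossings. Then

$$\text{any two traces cross at most once.}\tag{A.2}$$

Indeed, suppose that two traces cross at $v$ and $w$. Exchange the $vw$-subpaths of the two paths, which preserves loads and values. Both resulting walks are paths, since otherwise the total length could be reduced. Keep all strands where they are. Only the chords at $v$ and $w$ change. At each of these vertices, two crossing chords are replaced by two disjoint chords with the same four ends. No third chord crosses the new pair more often than the old pair. So the number of crossings drops, a contradiction.

*Traces that avoid the vortices.* These are drawn as simple closed curves. There are $O(1)$ homology classes, and we treat each separately. By (A.1) and (A.2), the curves of one class are pairwise disjoint.

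Form a connected graph $\Delta$ whose nodes are the regions of the complement of these curves. Each curve gives an edge joining the regions on its two sides. A circuit of $\Delta$ yields a closed curve that crosses the curves on this circuit once each, and no others. All our curves are homologous, so such a circuit contains every edge of $\Delta$. Hence $\Delta$ is a tree or a circuit. In the latter case, split one node to turn it into a path. Add the resulting tree to the forest, labelling each edge by the corresponding path of the routing.

The curves that use a band, in their order across it, form a trail of $\Delta$. They thus form at most two paths of the forest. Accordingly, for each supply copy, group the passages that it represents into at most two ribbons. A link belongs to one bridge, so it lies in $O(1)$ ribbons.

Deleting the net from its passage leaves at most two segments, each ending at an attachment. Put each of them in the fan indexed by its bridge and that attachment.

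If $G+H$ itself embeds in an orientable surface, we can take $W=V$, with no apices or vortices. All bridges are then single edges. This proves the second assertion of the lemma.

*Traces that meet a vortex.* The corresponding paths will be placed entirely in fans. Let $C$ be such a trace. A *visit* of $C$ is a component of its intersection with a vortex, possibly a single port. An *arc* of $C$ is a part of $C$ in $T_0$ that runs from a port to the next port; its two ends may be the same port. Arcs and visits alternate along $C$, unless $C$ lies inside one vortex. Each arc is drawn as a curve with both ends on $\partial\Sigma$.

A trace or a visit *covers* a port $p$ if it meets $X_p$. A visit is connected, so it covers an interval of ports, which includes the ends of arcs that it contains. The *shadow* of $C$ consists of its drawn arcs and, for each visit, the stretch of boundary spanned by the intervals $J_p$ of the covered ports, in their linear order. The shadow is connected. It contains $J_p$ if $C$ covers $p$, and is disjoint from $J_p$ otherwise.

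Joining consecutive arcs along these stretches gives a closed curve $\hat C$ in the shadow. If $C$ has no arcs, let $\hat C$ be a point. Fix one of the $O(1)$ classes $\omega\in H_1(\Sigma)$, and let $\mathcal V$ be the family of those traces meeting a vortex for which $\hat C$ has class $\omega$. If $C\in\mathcal V$ covers no end of an arc $\alpha$, then the number of times it crosses $\alpha$ has parity $\langle\omega,\alpha\rangle$.

To *clear* a set $S$ of ports in a family of traces means to remove the traces that cover a port of $S$. We cut each of their paths at one vertex of $\bigcup_{p\in S}X_p$ and group the segments by this vertex. This creates at most $h|S|$ new fans.

Suppose first that some $C_0\in\mathcal V$ has an arc $\alpha$ with $\langle\omega,\alpha\rangle=1$. The arcs of $C_0$ sum to $\omega$ in $H_1(\Sigma,\partial\Sigma)$, so by (A.1) it has a second such arc $\alpha'$. A trace of $\mathcal V$ covering no end of $\alpha$ or $\alpha'$ would cross $C_0$ twice, contrary to (A.2). Clearing at most four ports thus disposes of all of $\mathcal V$.

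We may therefore assume that $\langle\omega,\alpha\rangle=0$ for all arcs $\alpha$ of traces of $\mathcal V$. By (A.2),

$$\text{a trace of }\mathcal V\text{ that covers no end of such an arc does not cross it.}\tag{A.3}$$

Choose $O(1)$ of these arcs whose classes span the classes of all of them in $H_1(\Sigma,\partial\Sigma)$. Let $S_0$ be the set of their ends. Clear $S_0$, and call the remaining family $\mathcal V'$. The ports outside $S_0$ form $s=O(1)$ maximal intervals, called *blocks*.

**Claim 10.** *Let $\alpha$ be an arc of a trace of $\mathcal V'$, with ends $a,b$. The ports outside $S_0\cup\{a,b\}$ have a two-colouring with the following properties. Two ports of one block have different colours if and only if exactly one end of $\alpha$ lies between them. A trace of $\mathcal V'$ that covers neither $a$ nor $b$ covers ports of only one colour.*

*Proof.* Together with some of the chosen arcs, $\alpha$ forms a set $Z$ whose class is zero. Every closed curve crosses $Z$ an even number of times. So the complement of $Z$ in $\Sigma$ has a two-colouring that changes exactly across the arcs of $Z$. Colour each port $p$ like $J_p$.

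The ends of the other arcs of $Z$ are in $S_0$, which gives the first property. By (A.3), the shadow of a trace as in the statement is disjoint from $Z$. It is connected, which gives the second property. $\blacksquare$

Call two traces adjacent if they cover a common port. This defines the *components* of a family of traces.

**Claim 11.** *Let $\mathcal K\subseteq\mathcal V'$ cover exactly $\nu$ ports. One can clear at most four ports in $\mathcal K$ so that each remaining component covers at most $(1-\frac1{10s})\nu$ ports.*

*Proof.* Some block $I$ contains $\mu\ge\nu/s$ of the ports covered by $\mathcal K$. Number these ports $1,\dots,\mu$ in order. If $\mu\le4$, clear them all. Otherwise put $t=\lfloor\mu/5\rfloor\ge\mu/10$. It suffices to make each component miss $t$ of them.

Call port $i$ *central* if $t<i\le\mu-t$. Call an arc of a trace of $\mathcal K$ *short* if both its ends are in $I$ and their numbers differ by at most $t$.

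*Case 1: some arc with a central end $a$ is not short.* Clear its ends. By Claim 10, the ports $a-t,\dots,a-1$ have one colour and the ports $a+1,\dots,a+t$ have the other. Each component covers ports of only one colour, so it misses one of these two sets.

*Case 2: every arc with a central end is short.* Consider the intervals spanned by short arcs, together with the one-port intervals. Among them, choose an inclusionwise maximal interval $[a,b]$ containing $t$, and an inclusionwise maximal interval $[a',b']$ containing $4t+1$. Then $t\le b\le2t$ and $3t+1\le a'\le4t+1$. So the set $Q=\{b+1,\dots,a'-1\}$ has at least $t$ ports, all of them central. Clear $a,b,a',b'$.

Let $C$ be a remaining trace that covers a port of $Q$. By Claim 10, it covers no port of $[a,b]\cup[a',b']$. Each visit of $C$ covers either only ports of $Q$ or no port of $Q$. Suppose that both kinds occur. Then some arc of $C$ has exactly one end in $Q$. This arc is short, and its other end lies before $a$ or after $b'$. Its interval strictly contains $[a,b]$ or $[a',b']$, a contradiction.

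Hence each component either misses $Q$, or covers only ports of $Q$ and so misses $1,\dots,t$. $\blacksquare$

Apply Claim 11 to $\mathcal V'$, then to each remaining component, and so on. Every trace covers a port, so nothing is left after $O(\log n)$ rounds. Each family treated in a round creates at most $4h$ fans. Distinct families of the same round cover disjoint sets of ports.

**Claim 12.** *In each round, an edge of $T$ is used by traces from at most three families.*

*Proof.* An edge of a vortex has its ends in some $X_p$, so it is used by at most one family. Suppose that traces $C_1,C_2,C_3,C_4$ from four families use a band of $T_0$, in this order. By (A.3), their shadows are pairwise disjoint.

Go across the band from the strand of $C_2$ to that of $C_4$. Extend this curve to $\partial\Sigma$ at both ends, along arcs of $C_2$ and $C_4$. The resulting curve crosses $\hat C_3$ once and misses $\hat C_1$. This is impossible, since $\hat C_1$ and $\hat C_3$ both have class $\omega$. $\blacksquare$

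If a path uses a link, its trace uses one of the at most $h^2$ edges of $T$ associated with the bridge of that link. By Claim 12, each link is therefore in $O(1)$ fans per round. Summing over the rounds and the classes $\omega$, and adding the earlier fans, gives $O(\log n)$ fans on each link. This completes the treatment of the bag $W$. $\square$
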